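\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excon}{Example 1 (continued)}

\newcommand{\MD}{\mathrm{MD}}
\newcommand{\PP}{\boldsymbol{P}}

\title{Sorting It Out: A Sharp Threshold for Generating\\ Consensus through Majority Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In majority dynamics, a group with incomplete preferences discusses pairs of alternatives in turn. Agents without an opinion adopt that of the majority, along with its transitive consequences. We give a sharp condition under which this process must create consensus. Suppose that every two alternatives are indistinguishable to more than half of the agents, meaning that each of these agents relates the two in the same way to every alternative. The preferences are otherwise arbitrary partial orders. If the pairs are discussed in round-robin order, then the final majority relation is a linear order. The constant $1/2$ is optimal, and as the number $m$ of alternatives grows, no method of completing preferences achieves a better one. We also characterise the orders of discussion that give this guarantee: they are exactly those that follow the pivoting pattern of Quicksort. For almost every order, the share of agents who can be allowed to distinguish a pair is only $\Theta(1/m)$.
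\end{abstract}

\section{Introduction}

A long-standing hope in democratic theory is that discussion can rid a group of Condorcet cycles. The hope seems most reasonable when many opinions have yet to be formed, as in a panel whose members have each read a few of the submissions. But the opinions that do exist may already be cyclic, and those who hold them may never give them up.

\begin{example}\label{ex:panel}
A panel of 23 members must choose among the proposals $a,b,c,d$. Their preferences are as follows, where proposals in braces are not compared with each other.
\begin{center}
\begin{tabular}{rl@{\qquad}rl@{\qquad}rl}
1: & $b\succ c\succ d\succ a$ & 2: & $\{b,c,d\}\succ a$ & 10: & $\{a,b,c,d\}$\\
3: & $c\succ d\succ a\succ b$ & 2: & $d\succ\{a,b,c\}$ & &\\
3: & $d\succ a\succ b\succ c$ & 2: & $\{b,c\}\succ\{a,d\}$ & &
\end{tabular}
\end{center}
Among the members with an opinion, $a$ beats $b$, $b$ beats $c$, $c$ beats $d$, and $d$ beats $a$.
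\end{example}

\citet{BRT22} introduced \emph{majority dynamics} ($\MD$) as a model of discussion in such a group. A chair brings up the pairs of alternatives in some order. On each pair, the undecided agents side with the majority of the decided ones, and then close their preferences under transitivity.

\begin{excon}
Suppose the chair starts with $ab,bc,cd$. The ten uninformed members arrive at $a\succ b\succ c\succ d$, but $d$ still beats $a$ by 11 votes to 10. The cycle survives.

Suppose instead that she uses the round-robin order $ab,ac,ad,bc,bd,cd$. Then $a$ beats $b$ and loses to $c$ and $d$. The uninformed members infer $c\succ b$ and $d\succ b$, and these comparisons win by 15 to 4 and by 18 to 3. Finally, $c$ beats $d$. The majority relation is now the linear order $c,d,a,b$.
\end{excon}

The leading question of \citet{BRT22} is whether $\MD$ helps a group to reach consensus. Their formal results concern the preservation and control of consensus. Beyond individual examples, their evidence that it is also \emph{generated} comes from simulations with five alternatives. Any guarantee of generation must assume some ignorance, since $\MD$ leaves complete preferences unchanged. It is trivially enough that most agents know nothing at all. What if everybody knows something, but most agents are ignorant about any given pair?

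Say that an agent \emph{distinguishes} two alternatives if she compares them, or relates them differently to a third one. We prove the following for $m\geq 3$ alternatives and any number of agents.
\begin{enumerate}
\item[$(i)$] If every pair is distinguished by fewer than half of the agents, then every round-robin order ends with a linear majority relation (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The same holds if every alternative is evaluated by fewer than a third of the agents, where an agent does not distinguish among the alternatives she has not evaluated. Both constants are optimal.
\item[$(ii)$] An order guarantees a Condorcet winner under the first hypothesis if and only if it is \emph{hierarchical}: the alternatives can be ranked by seniority so that, in every triple, the two junior members are compared last (Theorem~\ref{thm:char}).
\item[$(iii)$] For almost every order, as $m\to\infty$, the corresponding threshold is $\Theta(1/m)$. Up to a constant factor, this is the threshold obtained from the trivial argument above (Theorem~\ref{thm:random}).
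\end{enumerate}
In $(i)$, each agent may rank a constant fraction of all alternatives in any way she likes, and the chair needs no information about the profile. The proof shows that the group carries out Quicksort without being told to. When preferences are strict weak orderings, it does so on the \emph{initial} majority tournament (Proposition~\ref{prop:quality}).

The best-known argument that deliberation prevents cycles holds that it moves preferences towards single-peakedness \citep{DL03}, a hypothesis with empirical support \citep{LLFM13}. Our mechanism needs no common axis, and no agent revises an opinion. The closest static result is due to \citet{Inada64}: majority rule is transitive on weak orderings if no agent separates all three members of any triple. Our condition also concerns triples, but allows agents who separate all three, as long as they are outnumbered by agents who separate none. Example~\ref{ex:panel} meets this condition, so the condition does not give transitivity without the dynamics.

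The order of votes also matters in the work of \citet{List04} and \citet{CS23}, and the latter relate good agendas to insertion sort. In those models, consistency is imposed on a single collective outcome. In $\MD$, every pair is put to a vote and agents draw different inferences from earlier votes, so collective consistency has to be proved. Quicksort on a majority tournament was analysed by \citet{ACN08}, and applied to rankings with ties by \citet{Ailon10}. We borrow this analysis in Proposition~\ref{prop:quality}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:generating} proves the guarantee. Section~\ref{sec:orders} determines which orders provide it. Section~\ref{sec:limits} examines whether its hypotheses can be weakened, and Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}

We recall the framework of \citet{BRT22} and then add the notions needed for our results.

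\subsection{Preliminaries}

There are $n$ agents and a set $A$ of $m\geq3$ alternatives. A \emph{profile} $\PP$ assigns to each agent $i$ a strict partial order $\succ_i$ on $A$. We view a comparison $a\succ_i b$ as an arc $ab$, and write $N_{ab}$ for the number of agents who hold it. The \emph{majority relation} places $a$ above $b$ if $N_{ab}>N_{ba}$. A \emph{Condorcet winner} is above all other alternatives in this relation. A \emph{completion} of $\PP$ extends every $\succ_i$ to a linear order. A \emph{strict weak ordering} partitions $A$ into linearly ordered levels and makes no comparison within a level.

\subsection{Majority Dynamics}

An \emph{update order} $\sigma$ lists every pair of alternatives once, with an orientation that serves to break ties. When $ab$ is discussed, $a$ \emph{wins} if $N_{ab}\geq N_{ba}$ in the current profile, and otherwise $b$ wins. Each agent who does not yet compare the two \emph{adopts} the arc from the winner to the loser and takes the transitive closure. Her preference remains a strict partial order. The final profile $\MD_\sigma(\PP)$ is a completion of $\PP$.

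We write $a\to b$ if $a$ wins against $b$. The \emph{vote} $v_i(a,b)$ is $1$ if agent $i$ holds $ab$ just before this pair is discussed, $-1$ if she holds $ba$, and $0$ otherwise. In the last case she is \emph{silent}. If $a\to b$, then $\sum_i v_i(a,b)\geq0$, and the agents who end with $b\succ_i a$ are exactly those with $v_i(a,b)=-1$. In particular, an alternative that loses a vote is not a Condorcet winner of $\MD_\sigma(\PP)$.

\subsection{Ignorance and Orders}

\begin{definition}
In a preference $\succ$, alternative $x$ \textbf{covers} $y$ if, for all $z\in A$,
\[
z\succ x \text{ implies } z\succ y, \qquad\text{and}\qquad y\succ z\text{ implies } x\succ z.
\]
Two alternatives are \textbf{twins} if each covers the other. Otherwise the agent \textbf{distinguishes} them. We let $\delta(\PP)$ be the maximum, over all pairs, of the fraction of agents who distinguish the pair.
\end{definition}

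If $x$ covers $y$, then $y\succ x$ is impossible, so twins are incomparable. Being twins is an equivalence relation. In a strict weak ordering, its classes are the levels.

\begin{definition}
For a triple $t$ of alternatives, let $U(t)$ be the number of agents for whom all three are twins in $\PP$, and $D(t)$ the number for whom no two are. The profile is \textbf{open} if $U(t)>D(t)$ for every triple $t$.
\end{definition}

\begin{definition}
The \textbf{apex} of a triple under $\sigma$ is the member that is missing from the last of its three pairs to be discussed. The order $\sigma$ is \textbf{hierarchical} if there is a linear order on $A$, called \textbf{seniority}, such that the apex of every triple is its most senior member.
\end{definition}

The basic examples are the \emph{round-robin} orders. Here the alternatives take turns by seniority, and in the \emph{round} of $w$, all pairs consisting of $w$ and a junior alternative are discussed, in any order. The lexicographic order is of this kind. Another hierarchical order is $ab,ac,bc,ad,bd,cd,\dots$, which introduces the alternatives one at a time.

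\begin{definition}
The \textbf{threshold} $\theta(\sigma)$ is the infimum of $\delta(\PP)$ over all profiles $\PP$ on $A$, with any number of agents, such that $\MD_\sigma(\PP)$ has no Condorcet winner.
\end{definition}

Table~\ref{tab:summary} collects what we will prove about this quantity.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Update order & Threshold & Source\\
\midrule
Hierarchical & exactly $1/2$ & Theorem~\ref{thm:char}\\
Not hierarchical & between $1/m$ and $4/9$ & Theorems~\ref{thm:char} and~\ref{thm:random}\\
Almost every order, as $m\to\infty$ & $\Theta(1/m)$ & Theorem~\ref{thm:random}\\
\bottomrule
\end{tabular}
\caption{Consensus is guaranteed when the share of agents who distinguish each pair is below the threshold.}
\label{tab:summary}
\end{table}

\section{Generating Consensus}\label{sec:generating}

We show that hierarchical orders remove all cycles from open profiles. The first step reduces the problem to round-robin orders.

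\begin{lemma}\label{lem:swap}
For every hierarchical order there is a round-robin order with the same seniority that, on every profile, produces the same votes, the same winners and the same final profile.
\end{lemma}

\begin{proof}
If the order is not round-robin for its seniority, then some pair $p$ is immediately followed by a pair $q=\{u,u'\}$ with $u$ senior to both members of $p$. The two pairs joining $u$ to $p$ precede $p$. Hence $p$ and $q$ are disjoint, and just before $p$ is discussed, every agent compares $u$ with both members of $p$.

Consider an agent who is undecided on both $p$ and $q$ at that moment. Suppose that adopting an arc on one of them would settle the other. Then we can write $p=\{x,y\}$ so that she already holds either $u\succ x$ and $y\succ u'$, or $x\succ u$ and $u'\succ y$. In the first case, $u\succ y$ would give $u\succ u'$, while $y\succ u$ would give $y\succ x$. Both are impossible, although she compares $u$ and $y$. The second case is dual.

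So no agent's vote on either pair depends on which of the two comes first. The same arcs are adopted in both cases, and the same profile results. Disjoint pairs lie in no common triple, so the order remains hierarchical after we exchange $p$ and $q$. Repeated exchanges sort the pairs by their senior member.
\end{proof}

In the next two lemmas, the order is round-robin. Fix an agent and the round of an alternative $w$. Let $\succ$ be her preference at the start of the round and $\succ'$ her preference at some point during it. Every arc adopted in the round has $w$ as an endpoint, and a directed path visits $w$ at most once. Thus, for $u,u'\neq w$,
\begin{align}
u\succ' w &\iff u\succ w,\text{ or she has adopted } uw,\text{ or she has adopted some } dw \text{ with } u\succ d; \label{eq:one}\\
u\succ' u' &\iff u\succ u' \text{ or } u\succ' w\succ' u'. \label{eq:two}
\end{align}
The dual of \eqref{eq:one} describes when $w\succ' u$.

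\begin{lemma}\label{lem:round}
Let $x$ and $y$ be distinct alternatives junior to $w$, and let $v$ denote the agent's votes.
\begin{enumerate}
\item[(a)] If $w$ covers $x$ in $\succ$, then $v(w,x)\geq0$. If $x$ covers $w$ in $\succ$, then $v(x,w)\geq0$.
\item[(b)] If $x$ covers $y$ in $\succ$, then $x$ still covers $y$ at the end of the round, unless $y\to w\to x$.
\item[(c)] If $x$ and $y$ are twins in $\succ$ and $x\to w\to y$, then $v(x,w)+v(w,y)\leq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w$ cover $x$, and suppose that $x\succ' w$ just before this pair is discussed. We cannot have $x\succ w$, so by \eqref{eq:one} the agent has adopted some $dw$ with $x\succ d$. But covering gives $w\succ d$, so she could not have adopted $dw$. The other statement is dual.

(b) Let $\succ'$ be the preference at the end of the round, and suppose that $y\succ' w\succ' x$. If $y\succ w$, or if $y\succ d$ for an adopted arc $dw$, then covering gives $x\succ' w$, which is false. By \eqref{eq:one}, she has therefore adopted $yw$. Dually, she has adopted $wx$. Hence $y\to w\to x$.

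Outside this case, $y\succ' w\succ' x$ fails. Since $w$ is now comparable with both $x$ and $y$, it follows that $w\succ' x$ implies $w\succ' y$, and that $y\succ' w$ implies $x\succ' w$. Together with \eqref{eq:two} and the covering in $\succ$, this shows that $x$ covers $y$ in $\succ'$.

(c) Suppose that $v(x,w)=1$. By \eqref{eq:one}, applied just before that vote, either $x\succ w$ or $x\succ d$ for an adopted arc $dw$. The same then holds for the twin $y$. So the agent ends with $y$ above $w$, and since $w\to y$, we get $v(w,y)=-1$. Dually, $v(w,y)=1$ implies $v(x,w)=-1$.
\end{proof}

Say that $z$ \emph{splits} $\{x,y\}$ if $z$ is senior to both and either $x\to z\to y$ or $y\to z\to x$. For an agent $i$ who has $x$ and $y$ as twins in the initial profile, Lemma~\ref{lem:round} has two consequences.
\begin{enumerate}
\item[(T1)] If neither $x$ nor $y$ is senior to $w$, and no senior of $w$ splits $\{x,y\}$, then $x$ and $y$ are still twins when the round of $w$ starts.
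\item[(T2)] If no $z$ senior to both $x$ and $y$ satisfies $y\to z\to x$, then $v_i(x,y)\geq0$.
\end{enumerate}
For (T1), apply part (b) in both directions to each earlier round. For (T2), part (b) shows that $x$ covers $y$ at the start of the round in which the two are compared, and then part (a) applies.

The next lemma is the main step. It shows that when an alternative $w$ comes between two others, as a pivot does in Quicksort, the later vote on those two respects the split.

\begin{lemma}\label{lem:triple}
Let $w$ be the most senior member of $t=\{w,x,y\}$, and let $x\to w\to y$. Suppose that
\begin{enumerate}
\item[(i)] every senior of $w$ wins against all members of $t$ or loses against all of them, and
\item[(ii)] no $z$ senior to both $x$ and $y$ satisfies $y\to z\to x$.
\end{enumerate}
Then $\sum_i v_i(x,y)\geq U(t)-D(t)$.
\end{lemma}

\begin{proof}
Put $\alpha_i=v_i(x,w)$, $\beta_i=v_i(w,y)$ and $\gamma_i=v_i(x,y)$. The pair $\{x,y\}$ is discussed after the round of $w$, so transitivity gives
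\begin{equation}\label{eq:infer}
\alpha_i\geq0\text{ and }\beta_i\geq0\quad\Longrightarrow\quad\gamma_i=1.
\end{equation}
By (i) and (T1), members of $t$ that are initially twins for an agent are still twins when the round of $w$ starts. We bound $g_i=\gamma_i-\alpha_i-\beta_i$ according to the initial twins of agent $i$ in $t$.
\begin{itemize}
\item \emph{All three are twins.} Lemma~\ref{lem:round}(a) gives $\alpha_i=\beta_i=0$, so $g_i=1$ by \eqref{eq:infer}.
\item \emph{Only $x$ and $w$ are twins.} Then $\alpha_i=0$. Either $\beta_i=-1$, or $\gamma_i=1$ by \eqref{eq:infer}. In both cases $g_i\geq0$.
\item \emph{Only $w$ and $y$ are twins.} Then $\beta_i=0$, and $g_i\geq0$ in the same way.
\item \emph{Only $x$ and $y$ are twins.} Lemma~\ref{lem:round}(c) gives $\alpha_i+\beta_i\leq0$, while (ii) and (T2) give $\gamma_i\geq0$. So $g_i\geq0$.
\item \emph{No two are twins.} Either $\alpha_i+\beta_i\leq0$, or $\gamma_i=1$ by \eqref{eq:infer}. In both cases $g_i\geq-1$.
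\end{itemize}
Thus $\sum_i g_i\geq U(t)-D(t)$. Since $x\to w\to y$, both $\sum_i\alpha_i$ and $\sum_i\beta_i$ are nonnegative, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
If $\PP$ is open and $\sigma$ is hierarchical, then the majority relation of $\MD_\sigma(\PP)$ is a linear order. Moreover, every agent ends up agreeing with it on each pair that she did not distinguish initially.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:swap}, we may assume that $\sigma$ is round-robin.

We first show that the tournament $\to$ is transitive. If it is not, choose a cyclic triple $t$ whose second most senior member is as senior as possible. Subject to this, let its most senior member $w$ be as senior as possible. Write the cycle as $x\to w\to y\to x$. We check the hypotheses of Lemma~\ref{lem:triple}.

If (i) fails for a senior $z$ of $w$, then the cycle has an arc $u\to u'$ with $z\to u$ and $u'\to z$. So $\{z,u,u'\}$ is cyclic. Its second most senior member is at least as senior as that of $t$, and $z$ is senior to $w$. This contradicts the choice of $t$.

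If (ii) fails for some $z$, then $z\neq w$. If $w\to z$, the triple $\{x,w,z\}$ is cyclic. If $z\to w$, the triple $\{w,y,z\}$ is cyclic. Either triple has two members senior to both $x$ and $y$, again contradicting the choice of $t$.

Lemma~\ref{lem:triple} now gives $\sum_i v_i(x,y)\geq U(t)-D(t)>0$, which contradicts $y\to x$. Hence $\to$ is transitive.

Next let $x\to y$. We show that a strict majority ends with $x$ above $y$. Suppose first that no alternative splits $\{x,y\}$. Since $\PP$ is open, $x$ and $y$ are initially twins for some agent. By (T1) and Lemma~\ref{lem:round}(a), she is silent on this pair. She then joins a side that was at least as large as the other. Suppose instead that some alternative splits $\{x,y\}$, and let $w$ be the most senior one. By transitivity, $x\to w\to y$ and (ii) holds. Each senior of $w$ wins against both $x$ and $y$ or loses against both, so transitivity also gives (i). By Lemma~\ref{lem:triple}, $x$ wins the vote by a positive margin.

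So the final majority relation is $\to$. The last assertion of the theorem follows from (T2) and the transitivity of $\to$.
\end{proof}

Openness follows from two simpler conditions. Say that agent $i$ \emph{evaluates only} $K_i\subseteq A$ if all alternatives outside $K_i$ are twins for her. Examples are a reviewer who orders her own batch and has no opinion about the rest, and a voter who ranks the alternatives in $K_i$ and puts the others in a common bottom level.

\begin{corollary}\label{cor:main}
Each of the following conditions implies that $\PP$ is open, and hence that every hierarchical order yields a linear majority relation:
\begin{enumerate}
\item[(a)] $\delta(\PP)<1/2$;
\item[(b)] each agent $i$ evaluates only $K_i$, and each alternative belongs to $K_i$ for fewer than $n/3$ agents.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a triple $t$, and write $U=U(t)$ and $D=D(t)$.

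(a) Each agent distinguishes none, two or three of the pairs in $t$. Counting these gives $2(n-U-D)+3D<3n/2$, that is, $2U-D>n/2$. If $U\leq D$, then $2U-D\leq U\leq n/2$, a contradiction.

(b) Let $n_j$ be the number of agents with $|K_i\cap t|=j$. Then $U\geq n_0$ and $D\leq n_2+n_3$. Therefore $U-D\geq n-n_1-2n_2-2n_3\geq n-(n_1+2n_2+3n_3)>0$.
\end{proof}

\paragraph{Quality of Consensus.}
The Condorcet winner in Theorem~\ref{thm:main} wins every vote, so no agent adopts an arc into it. It thus becomes the top choice of every agent who initially ranked nothing above it. In the reviewer example, under condition (b), these are more than two thirds of the agents. The winner is then also the consensus for the majority and plurality notions of \citet{BRT22}.

For strict weak orderings, we can describe the whole outcome in terms of the initial profile. Let $M$ be the tournament of initial majorities, with ties broken by the orientations in $\sigma$. \emph{Quicksort on $M$} takes the most senior alternative as a pivot, puts the alternatives that beat it in $M$ above it and the others below it, and recurses on both parts. The \emph{cost} of a ranking is the total number of initial comparisons that it reverses. The cost bound below is the known analysis of Quicksort \citep{ACN08,vZW09}, included for completeness. What is new is that $\MD$ performs this algorithm.

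\begin{proposition}\label{prop:quality}
Let $\PP$ be an open profile of strict weak orderings and let $\sigma$ be hierarchical. Then the final majority relation is the output of Quicksort on $M$. If the orientations are fixed and seniority is uniformly random, its expected cost is at most twice the minimum cost of a ranking.
\end{proposition}

\begin{proof}
We may assume that $\sigma$ is round-robin. Consider a pair that no alternative splits. Agents who have it within one level are silent on it, by (T1) and Lemma~\ref{lem:round}(a). All others compare it from the start. So $\to$ and $M$ agree on this pair. Quicksort on the linear order $\to$ returns that order and inspects only pairs that are not split. Its run on $M$ is therefore identical.

For a pair $e$, let $r_e\leq R_e$ be the initial supports of its two orientations. Every ranking costs at least $\sum_e r_e$. For a triple $t$, let $p_t$ be the probability that one of its members becomes the pivot while all three lie in the same part. Each member is equally likely to be this pivot. Quicksort departs from $M$ on $e$ exactly when $e$ is separated by a pivot that forms a cycle of $M$ with it. So the expected cost is
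\[
\sum_e r_e+\sum_{t\text{ cyclic in }M}\frac{p_t}{3}\sum_{e\subset t}(R_e-r_e).
\]
In a strict weak ordering, $a\succ b$ implies $a\succ c$ or $c\succ b$. On a cyclic triple, each $R_e$ is thus at most the sum of the other two values $r_{e'}$, and so $\sum_{e\subset t}(R_e-r_e)\leq\sum_{e\subset t}r_e$. Finally, $\sum_{t\supset e}p_t/3\leq1$, because $e$ is separated at most once. The expected cost is at most $2\sum_e r_e$.
\end{proof}

\section{Choosing the Order}\label{sec:orders}

We now show that only hierarchical orders have threshold $1/2$. Our counterexamples are built on a subset of the alternatives. Call $C\subseteq A$ a \emph{core} of a profile if, for all $c\in C$ and $r\notin C$, some agent holds $cr$ and no agent holds $rc$.

\begin{lemma}\label{lem:core}
If $C$ is a core, then each of its members wins against each non-member, and the votes within $C$ are those obtained by restricting the profile and the order to $C$.
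\end{lemma}

\begin{proof}
As long as no agent holds an arc from $A\setminus C$ to $C$, each pair with one member in $C$ is won by that member, so no such arc is created. By induction, none ever appears. Hence no directed path between members of $C$ leaves $C$.
\end{proof}

We also use the following observation. An agent with a strict weak ordering adopts arcs only within levels. She is therefore silent on two alternatives of the same level, unless previously discussed pairs form a path between them within that level.

\begin{lemma}\label{lem:path}
If $\sigma$ is not hierarchical, then there are distinct alternatives $a,b,c,d$ such that, ignoring orientations, $ac$ comes after $ab$ and $bc$; $bd$ comes after $bc$ and $cd$; and $ad$ comes after $ab$, $bc$ and $cd$.
\end{lemma}

\begin{proof}
Call $s\in S$ a \emph{leader} of $S$ if it is the apex of every triple in $S$ that contains it. Every set of size three has a leader. We claim that if every set of size four has one, then so does every larger set.

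Let $s$ lead $S$, where $|S|\geq3$, and let $u\notin S$. If $s$ does not lead $S\cup\{u\}$, then $s$ is not the apex of $\{s,x,u\}$ for some $x\in S\setminus\{s\}$. Take any $y\in S\setminus\{s,x\}$. The leader of $\{s,x,y,u\}$ is not $s$. It is not $x$ or $y$ either, since $s$ is the apex of $\{s,x,y\}$. So it is $u$. It follows that $u$ is the apex of $\{s,z,u\}$ for every $z\in S\setminus\{s\}$. We can therefore repeat the argument with any such $z$ in place of $x$, and conclude that $u$ leads $S\cup\{u\}$. The claim follows by induction.

If all these sets had leaders, removing leaders one by one from $A$ would give a seniority for which $\sigma$ is hierarchical. So some set of four alternatives has no leader. Its first three pairs form a star, a path or a triangle. The centre of a star would be a leader. A path, labelled $a,b,c,d$ in order, has the required properties. In the case of a triangle, let $c$ be its apex and $a$ the remaining alternative. The fourth pair is not $ac$, since $c$ would then be a leader. Call it $ab$, and let $d$ be the third member of the triangle. This labelling has the required properties too.
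\end{proof}

\begin{theorem}\label{thm:char}
For an update order $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\sigma$ is hierarchical;
\item[(2)] $\MD_\sigma(\PP)$ has a linear majority relation for every profile $\PP$ with $\delta(\PP)<1/2$;
\item[(3)] $\MD_\sigma(\PP)$ has a Condorcet winner for every profile $\PP$ with $\delta(\PP)<1/2$.
\end{enumerate}
If these conditions hold, then $\theta(\sigma)=1/2$. Otherwise $\theta(\sigma)\leq4/9$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:main} shows that (1) implies (2), and clearly (2) implies (3).

Suppose that $\sigma$ is not hierarchical. Take $a,b,c,d$ from Lemma~\ref{lem:path}, and let $R$ be the possibly empty set of other alternatives. For $k\geq2$, consider the following profile of $9k+5$ strict weak orderings. Example~\ref{ex:panel} is the case $k=2$ with $R$ empty.
\begin{center}
\begin{tabular}{rl@{\qquad}rl}
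$1$: & $b\succ c\succ d\succ a\succ R$ & $k$: & $\{b,c,d\}\succ\{a\}\cup R$\\
$k+1$: & $c\succ d\succ a\succ b\succ R$ & $k$: & $d\succ\{a,b,c\}\cup R$\\
$k+1$: & $d\succ a\succ b\succ c\succ R$ & $k$: & $\{b,c\}\succ\{a,d\}\cup R$\\
$4k+2$: & the empty preference & &
\end{tabular}
\end{center}
Every pair lies within a level of some preference in the right column. It is thus a pair of twins for at least $5k+2$ agents, and $\delta(\PP)\leq(4k+3)/(9k+5)<1/2$.

The set $\{a,b,c,d\}$ is a core, so we may restrict attention to it. The pair $ab$ is the first one that contains $a$, and $cd$ is the first that contains $d$. Only $ab$ and $cd$ can precede $bc$. By the observation above, agents who are initially undecided on one of these three pairs are silent on it. Therefore $a\to b$ by $2k+2$ votes to $2k+1$, $b\to c$ by $k+2$ to $k+1$, and $c\to d$ by $2k+2$ to $2k+1$.

On the pair $ad$, the $k$ agents with $\{b,c\}\succ\{a,d\}$ are silent. The other $4k+3$ agents with nonempty preferences vote for $d$, and at most $4k+2$ agents vote for $a$. So $d\to a$. Every alternative loses a vote, and (3) fails. Letting $k\to\infty$ gives $\theta(\sigma)\leq4/9$.

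It remains to show that $\theta(\sigma)\leq1/2$ for every $\sigma$. Take a triple $\{w,x,y\}$ with apex $w$. Let $k$ agents hold $y\succ x\succ w$, let $k$ hold $w\succ y\succ x$, and let one hold $x\succ w\succ y$, each with all other alternatives in a bottom level. Add $2k-2$ agents with empty preferences. The triple is a core. Its first two votes give $x\to w$ and $w\to y$, each by $k+1$ to $k$. The third gives $y\to x$, by $2k$ to $2k-1$. There is no Condorcet winner, and $\delta(\PP)=(2k+1)/(4k-1)$ tends to $1/2$.
\end{proof}

\paragraph{Typical Orders.}
Most orders fall far short of $4/9$. We use the following result on random graphs: for every sufficiently large constant $d$, the graph $G(m,d/m)$ contains an induced cycle of length at least $(m/d)\log d$ with probability tending to $1$ \citep{DGK22}. A linear lower bound, which is all we need, goes back to \citet{FJ87}.

\begin{theorem}\label{thm:random}
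Every update order satisfies $\theta(\sigma)\geq1/m$. There is an absolute constant $K$ such that a uniformly random order satisfies $\theta(\sigma)\leq K/m$ with probability tending to $1$ as $m\to\infty$.
\end{theorem}

\begin{proof}
A nonempty preference has at least two classes of twins, so it distinguishes at least $m-1$ of the $\binom m2$ pairs. If $\delta(\PP)<1/m$, then more than half of the preferences must be empty. These agents all end with the same ranking, whose top alternative is a Condorcet winner.

For the upper bound, generate $\sigma$ by giving the pairs independent uniform times in $[0,1]$. The pairs with time at most $d/m$ form $G(m,d/m)$. With probability tending to $1$, there is thus a cycle $y_1,\dots,y_\ell$ with $\ell\geq(m/d)\log d$ whose edges all precede all of its chords. We read indices modulo $\ell$ and assume $\ell\geq4$.

Let $L_j$ be the ranking $y_{j+1}\succ y_{j+2}\succ\dots\succ y_j$ of these $\ell$ alternatives. It contains $y_iy_{i+1}$ exactly when $i\neq j$. Take four agents with the rankings $L_1,\dots,L_4$, each with all other alternatives in a bottom level. For every $j$, add a \emph{dissenter} whose only comparison is $y_{j+1}\succ y_j$. Each pair is distinguished by at most four dissenters, so $\delta(\PP)\leq8/(\ell+4)$. The alternatives on the cycle form a core, and we restrict attention to it.

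We show that $y_i\to y_{i+1}$ for all $i$, by induction on the time of discussion. When this edge comes up, no chord has been discussed, and all earlier edges have gone the claimed way. The preference of dissenter $j$ is therefore contained in $L_j$. So $y_iy_{i+1}$ is opposed by dissenter $i$ and by no other dissenter. It is supported by at least three of the first four agents, and wins by at least three votes to at most two. Every alternative loses a vote, so $\theta(\sigma)\leq8/(\ell+4)=O(1/m)$.
\end{proof}

\section{Limits on Consensus}\label{sec:limits}

A chair who knew the profile could tailor the order to it, or might even replace $\MD$ by another way of filling in opinions. Neither option improves the constant $1/2$ for large $m$. Tailoring the order does not improve the constant $1/3$ either.

\begin{proposition}\label{prop:sharp}
Let $m\geq3$.
\begin{enumerate}
\item[(a)] There is a profile with $\delta(\PP)=\frac12+\frac1{2m-2}$ such that no completion has a Condorcet winner.
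\item[(b)] For every $\varepsilon>0$, there is a profile that satisfies condition (b) of Corollary~\ref{cor:main} with $(1/3+\varepsilon)n$ in place of $n/3$, and on which no update order yields a Condorcet winner.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the $m$ cyclic shifts of a ranking, together with $m-2$ empty preferences. Each alternative is below its cyclic predecessor for $m-1=n/2$ agents, and this remains so in every completion.

(b) For each of three alternatives $a,b,c$, take $k$ agents who put it on top and all others in one level. Add three agents who hold the cyclic shifts of $a\succ b\succ c$, with all other alternatives in a bottom level. Each alternative is evaluated by at most $k+3$ of the $3k+3$ agents, which meets the bound for large $k$. The set $\{a,b,c\}$ is a core, and within it every level has at most two members. Under every order, the initially undecided agents are therefore silent on its pairs. So $a\to b\to c\to a$, each time by $k+2$ votes to $k+1$.
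\end{proof}

Our hypothesis asks that most agents do not \emph{distinguish} a given pair, which is more than asking that they do not \emph{compare} it. The weaker assumption cannot guarantee transitivity, whatever the constant and the process.

\begin{proposition}\label{prop:incomparable}
For every $\varepsilon>0$, there is a profile, on sufficiently many alternatives, in which each pair is compared by at most $\varepsilon n$ agents and every completion has a majority cycle.
\end{proposition}

\begin{proof}
Put $\eta=1/64$ and $d=2/\eta^2$, and let $s\geq2d^{16}/\varepsilon$ be a multiple of $64$. Take disjoint blocks $X_1,\dots,X_{16}$ of $s$ alternatives each, with indices modulo $16$. For each $j$, choose a set $G_j$ of arcs from $X_j$ to $X_{j+1}$, with out-degrees at most $d$, that contains an arc from any $\eta s$ members of $X_j$ to any $\eta s$ members of $X_{j+1}$. Such a set exists: if every member of $X_j$ picks $d$ independent uniform targets, the probability of failure is at most $4^s(1-\eta)^{d\eta s}\leq(4/e^2)^s<1$.

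The preference of \emph{type} $h$ is the transitive closure of $\bigcup_{j\neq h}G_j$. It is a strict partial order, makes no comparison within a block, and has at most $d^{16}$ alternatives below any given one. Include one agent for each type and each relabelling of the alternatives that maps every block to itself. By symmetry, each pair is compared by a fraction at most $2d^{16}/s\leq\varepsilon$ of the agents.

Fix a completion and an index $j$. Say that an agent \emph{reverses} $(x,y)\in X_j\times X_{j+1}$ if she ranks $y$ above $x$. An agent of type $h\neq j$ holds an arc from one of her lowest $\eta s$ members of $X_j$ to one of her highest $\eta s$ members of $X_{j+1}$. Every pair she reverses must therefore meet one of these two sets, so she reverses at most $2\eta s^2$ pairs. Averaged over all agents, the fraction of reversed pairs is at most $1/16+2\eta<1/8$.

Suppose that the majority relation is acyclic, and extend it to a linear order $L$. Let $c_j$ be the member of $X_j$ in position $s/2$ of that block under $L$. For some $j$, the order $L$ puts $c_{j+1}$ above $c_j$. It then puts the upper half of $X_{j+1}$ above the lower half of $X_j$. Each of these $s^2/4$ pairs is reversed by at least half of the agents. The average fraction of reversed pairs is thus at least $1/8$, a contradiction.
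\end{proof}

\section{Conclusion}\label{sec:conclusion}

When every pair of alternatives is indistinguishable to most agents, majority dynamics under a hierarchical order always produce a linear majority relation. No other order guarantees even a Condorcet winner on all such profiles. With many alternatives, no process of completing preferences can guarantee a Condorcet winner under a constant larger than $1/2$. A chair who knows nothing about the group attains this bound by going through the pairs in lexicographic order.

Three questions remain. Proposition~\ref{prop:incomparable} rules out transitivity when pairs are merely compared by few agents, but can an informed chair still always obtain a Condorcet winner there? In Theorem~\ref{thm:random} the profile is chosen after the order; how likely is consensus if an open profile is fixed first and the order is then drawn at random? Finally, our cost guarantee covers only strict weak orderings, and we do not know how well the consensus reflects the initial opinions for other natural classes of partial orders.

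\end{document}
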